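# Universal Adversarial Perturbations Meet a Three-Quarters Barrier in Two-Layer ReLU Networks for Low Dimensional Linear Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks trained on a low dimensional linear subspace are known to have a universal adversarial direction. Its sign must be chosen according to the label, so a fixed perturbation along it fools only one class. We determine how much one fixed perturbation can achieve. We consider bias-free networks of width $m$, trained by gradient descent on inputs of norm $\sqrt d$ from a subspace of $\mathbb R^d$ of fixed dimension $p\ge3$. We show that a single perturbation, whose norm is logarithmic in the training time, always fools almost three quarters of the data, and that this constant is optimal. On XOR data, any larger fraction requires norm $\min\{m^{p/(4p+4)},d^{1/4}\}$, up to logarithmic factors. This lower bound is tight, and at the same scale one perturbation fools almost every input.

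## 1 Introduction

Small changes to an input can alter the prediction of a trained neural network (Szegedy et al., 2014). Moosavi-Dezfooli et al. (2017) found that the change need not even depend on the input: one *universal* perturbation can cause most test images to be misclassified.

Melamed, Yehudai and Vardi (2023) gave an explanation for two-layer ReLU networks whose training data lie in a linear subspace $P\subseteq\mathbb R^d$. Training leaves the weights random in $P^\perp$, and from these weights they build one direction that flips inputs of $P$ at a distance comparable to the network's output. However, positive and negative inputs must move in opposite ways along this direction. An attacker who fixes the perturbation before seeing the input flips only one class, which is half of a balanced distribution. For a linear classifier this loss is unavoidable. It is natural to ask whether, for ReLU networks, the universal direction can be improved to a universal perturbation of similar size.

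In this paper we show that in general it cannot, and we find exactly how far the improvement goes. Let $F(R)$ be the largest test error that one perturbation of norm at most $R$ can cause. Let $m$ be the width, $p=\dim P$, and $A$ the logarithm of the training time, which is also the order of the margin. We prove that

$$
F(R)\to\begin{cases}0&R\ll A,\\ 1-\chi& A\ll R\ll\Lambda,\\ 1&R\gg\Lambda,\end{cases}
\qquad
\Lambda=\min\Big\{A^{\frac{p+2}{2p+2}}\,m^{\frac{p}{4p+4}},\ A^{\frac12}d^{\frac14}\Big\}.
$$

Here $\chi\in[0,\frac14]$ is an explicit function of the data distribution, and it equals $\frac14$ for XOR data. Thus, the guarantee of one half improves to three quarters with no change in the order of the norm, while every further improvement has a polynomial cost. Both thresholds are tight up to constant factors, and there is no upper limit on the width. The lower bounds hold for all perturbations in $\mathbb R^d$, and the matching perturbations lie in $P^\perp$. Finally, we show that a very large step size or a high dimensional subspace can bring the fooling rate back to one half.

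## 2 Related Works

Daniely and Schacham (2020), Bubeck et al. (2021), Bartlett et al. (2021) and Montanari and Wu (2023) proved that random networks have small adversarial perturbations. Wang et al. (2022) extended this to two-layer networks that stay near their initialization. In these works the perturbation is chosen for a given input.

The closest work is Melamed et al. (2023), whose architecture, initialization and loss we use. They allow any training set in $P$, and assume that the width is at most the codimension divided by a logarithmic factor. Haldar et al. (2024) also relate vulnerability to the gap between the ambient and intrinsic dimensions. Rabinovich and Weiss (2026) obtain input-dependent perturbations in $P^\perp$ for general architectures with a linear first layer. Vardi et al. (2022) and Frei et al. (2023) derive universal directions from the implicit bias of gradient flow, again with a sign that depends on the label. Moosavi-Dezfooli et al. (2018) note the limit of one half for linear classifiers, and obtain universal perturbations by assuming that the decision boundary is suitably curved. We are not aware of an earlier result that determines the fooling rate of a fixed perturbation for a trained ReLU network.

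A fixed perturbation acts on the first layer as a vector of biases. Englert and Lazić (2022) used this to prove that random two-layer networks with $m\le d$ can be *reprogrammed*, in the sense of Elsayed et al. (2019), to classify Bernoulli and Gaussian mixtures. Their perturbations have norm about $\sqrt d$. They also showed that training can make reprogramming fail. Williams et al. (2024) proved that tuning the biases of a random network gives universal approximation. We use the same correspondence with biases, but our subject is the smallest possible norm, which turns out to be $o(\sqrt d)$.

Several of our tools come from earlier work. The analysis of training adapts Ji and Telgarsky (2020). The different behavior of even and odd spherical harmonics in bias-free networks is known from Bach (2017) and Basri et al. (2019), and the connection between ReLU networks and the Radon transform from Ongie et al. (2020). Gaussian conditioning was applied to adversarial examples by Montanari and Wu (2023).

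## 3 Setting

**Notations.** We write $\sigma(t)=t_+=\max\{t,0\}$. The unit sphere of $\mathbb R^p$ is $\mathbb S$, its uniform probability measure is $\tau$, and $\|\cdot\|_1,\|\cdot\|_2$ are the norms of $L^1(\tau),L^2(\tau)$. The Euclidean or Frobenius norm is $\|\cdot\|$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one over the initialization, the sample, and any auxiliary randomness. Unless stated otherwise, constants may depend on $p$ and on the data distribution.

### 3.1 Architecture and Training

The network is
$$N(x)=\sum_{i=1}^m u_i\,\sigma(\langle w_i,x\rangle).$$
The initial weights are independent, with $w_i^{(0)}\sim\mathcal N(0,\frac1dI_d)$ and $u_i$ uniform on $\{\pm1/\sqrt m\}$. Given $n$ independent examples, the first layer is trained by gradient descent on $\sum_jL(y_jN(x_j))$, where $L(q)=\log(1+e^{-q})$ and $\sigma'(0)$ is any value in $[0,1]$. We take $T$ steps of size $\eta/(nd)$, where $0<\eta\le1$, and $N$ denotes the last iterate. We assume that
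$$n\to\infty,\qquad A:=\log(\eta T)\to\infty,\qquad A=o\big(\min\{m^{1/8},d^{1/2}\}\big).$$
For polynomial training time, this allows every width from polylogarithmic upwards.

### 3.2 Assumptions on the Data

Fix $p\ge3$. The initialization and gradient descent commute with rotations, so we identify $P$ with the first $p$ coordinates. An example is $(x,y)=(\sqrt d\,\theta,y)$, where $(\theta,y)$ has a fixed distribution $\mathcal D$ on $\mathbb S\times\{\pm1\}$. We make two assumptions.

1. There are densities $q_+,q_-$ such that $\Pr[\theta\in S,\ y=\pm1]=\int_Sq_\pm\,d\tau$.
2. Some bias-free two-layer ReLU network $f^*$ on $\mathbb R^p$ satisfies $yf^*(\theta)\ge1$ almost surely.

The *fooling rate* at norm $R$ is
$$F(R)=\sup_{z\in\mathbb R^d,\ \|z\|\le R}\ \Pr_{\mathcal D}\big[yN(x+z)<0\big].$$
We write $F^\perp(R)$ when $z$ is restricted to $P^\perp$. Our results depend on how much of each class comes in antipodal pairs:
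$$\chi_\pm=\frac12\int\min\{q_\pm(\theta),q_\pm(-\theta)\}\,d\tau,\qquad \chi=\min\{\chi_+,\chi_-\}.$$
Since $\chi_++\chi_-\le\frac12$, we have $\chi\le\frac14$.

In the *XOR distribution*, $\theta$ is uniform on $\{\theta\in\mathbb S:|\theta_1|,|\theta_2|\ge\frac12\}$ and $y=\operatorname{sign}(\theta_1\theta_2)$. It satisfies both assumptions, with $f^*=|\theta_1+\theta_2|-|\theta_1-\theta_2|$, and it has $\chi=\frac14$.

The next proposition, proved in Appendix A, shows that training succeeds and that $A$ is the scale of the margin. Let $U$ be the matrix with rows $U_i=\sqrt d\,(w_i-w_i^{(0)})$.

**Proposition 3.1.** *There is a constant $M$ such that w.h.p.*
$$\|U\|\le MA,\qquad \sup_{\theta\in\mathbb S}|N(\sqrt d\,\theta)|\le MA,\qquad \Pr_{\mathcal D}[yN(x)\le A/4]=o(1).$$

**Remark 3.1 (On the Training Algorithm).** Sections 4 and 5 use only these three properties, together with $A\to\infty$ and $A=o(\sqrt{\min\{m,d\}})$. They therefore apply to any method of training the first layer whose output has these properties.

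## 4 A Lower Bound for Universal Perturbations

In this section we show that a $\chi$ fraction of the data withstands every fixed perturbation up to a polynomial norm. Define
$$\Lambda_1=A^{\frac{p+2}{2p+2}}m^{\frac p{4p+4}},\qquad \Lambda_2=A^{\frac12}d^{\frac14},\qquad \Lambda=\min\{\Lambda_1,\Lambda_2\}.$$

**Theorem 4.1.** *For every $\epsilon>0$ there is a constant $K$ such that w.h.p.*
$$F(A/K)\le\epsilon\qquad\text{and}\qquad F(\Lambda/K)\le1-\chi+\epsilon .$$

The proof is in Appendix B, and we describe its idea here. A perturbation $z$ gives neuron $i$ the bias $b_i=\langle w_i,z\rangle$. On an antipodal pair of inputs,
$$N(x+z)+N(-x+z)=N(x)+N(-x)+\sum_iu_ib_i+\sum_iu_i\big(|b_i|-|\langle w_i,x\rangle|\big)_+ .$$
The first sum does not depend on $x$, so it favors one of the classes. To fool both members of a pair from that class, the attacker must make the last sum as large as the margin.

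This sum involves only neurons that are near their kink at $x$. Averaged over $x$, its $i$-th term is quadratic in $b_i$ and inversely proportional to the norm of the projection of $w_i$ on $P$. Neurons with a short projection are therefore cheap to use, but they are rare. This tradeoff gives $\Lambda_1$. In a very wide network, the $d$ coordinates of $z$ cannot control the biases separately, and the random signs $u_i$ cause cancellation. A chaining argument over all $z$ then gives $\Lambda_2$.

**Corollary 4.1.** *Let $\mathcal D$ be the XOR distribution, and let $R=O(\min\{m^{p/(4p+4)},d^{1/4}\})$. Then for every $\epsilon>0$, w.h.p. $F(R)\le\frac34+\epsilon$.*

This follows because $A\to\infty$ implies $R=o(\Lambda)$. For example, take $m=\lfloor d/\log^2d\rfloor$ and polynomial training time. This width satisfies the condition of Melamed et al. (2023), and the outputs of the network are $O(\log d)$. Yet every fixed perturbation of norm $d^{p/(4p+4)}/\log d$ leaves almost a quarter of the data correctly classified. The bound covers all $z\in\mathbb R^d$, so it remains valid if $P$ is enlarged to a subspace of any dimension.

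## 5 Existence of Matching Perturbations

We now show that both the constant $1-\chi$ and the scale $\Lambda$ are attained.

**Theorem 5.1.** *For every $\epsilon>0$ there is a constant $K$ such that w.h.p.*
$$F^\perp(KA)\ge1-\chi-\epsilon\ \ge\ \tfrac34-\epsilon\qquad\text{and}\qquad F^\perp(K\Lambda)\ge1-\epsilon .$$

The proof is in Appendix C. It uses the random weights in $P^\perp$ to plant chosen biases in chosen neurons, up to independent Gaussian noise. To first order, small biases can add any constant and any odd function to the output. A constant flips one whole class, and an odd function flips the more likely member of each antipodal pair in the other class. This gives $1-\chi$.

The remaining inputs require an even function, which appears only at second order. We produce it in two ways. The first places biases of random sign on the neurons with the shortest projections on $P$, and costs $\Lambda_1$. The second uses one coordinate of $P^\perp$ to give every neuron a random bias, and plants a much smaller bias correlated with it. This costs $\Lambda_2$. In all cases the perturbation is built from the initialization and $\mathcal D$, without the sample or the trained weights.

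Since $F^\perp\le F$ and both are nondecreasing, the two theorems give the following.

**Corollary 5.1.** *Both $F(R)$ and $F^\perp(R)$ converge in probability to $0$ if $R=o(A)$, to $1-\chi$ if $A=o(R)$ and $R=o(\Lambda)$, and to $1$ if $\Lambda=o(R)$.*

If $\chi=0$, as for linearly separable data, one perturbation of norm $O(A)$ inverts the classifier on 99% of the inputs. For XOR data, fooling 74% costs $\Theta(A)$, while fooling 76% and fooling 99% both cost $\Theta(\Lambda)$. Widening the network raises this cost until $m$ reaches $d^{1+1/p}A^{-2/p}$, and does not change its order afterwards.

## 6 The Effects of the Step Size and the Dimension on the Fooling Rate

The universal direction of Melamed et al. (2023) needs no bound on the step size, and it exists even when $p=d/2$. We show that Theorem 5.1 cannot be equally general. The proofs are in Appendix D.

### 6.1 Large Step Size

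One very large step can make the network monotone between the classes, whatever biases are added. A similar mechanism underlies the negative result of Englert and Lazić (2022) for infinite training time.

**Proposition 6.1.** *Let $\theta$ be uniform on $\{\theta\in\mathbb S:|\theta_1|\ge0.9\}$ and $y=\operatorname{sign}(\theta_1)$, so that $\chi=0$. With probability at least $1-m2^{-n}$, for all sufficiently large $\eta$, the network after one step satisfies $F(R)\le\frac12$ for every $R$.*

### 6.2 High Dimensional Subspaces

When $p$ is large, a small perturbation shifts the output by almost the same amount on all inputs. The next theorem replaces the assumptions of Section 3.2 by Gaussian inputs with arbitrary labels.

**Theorem 6.1.** *Let $p\to\infty$ with $p\le m\le d$, and let $x\sim\mathcal N(0,\frac dpI_p)$ on $P$. There is an absolute constant $C$ such that w.h.p., for all weights with $U_i\in P$ and $\|U\|\le\sqrt m$, and for all $R,t>0$,*
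$$F(R)\le\max_{s=\pm1}\Pr[y=s]+\Pr[yN(x)\le t]+\frac{CR^2}{p\,t^2}.$$

Thus, if the classes are balanced and almost all inputs have margin $t$, exceeding one half by a constant requires norm $\Omega(t\sqrt p)$. A large codimension suffices for a universal direction, but a small perturbation that fools both classes also needs a small intrinsic dimension.

## 7 Conclusions and Future Work

We determined the fooling rate of a single perturbation, outside two constant-factor windows of its norm, for two-layer networks trained on a subspace of fixed dimension. At the scale of the margin, the best guarantee over all distributions is three quarters. Passing it can require norm $\Lambda$, and this norm always suffices.

Our main results are asymptotic, and we did not track how their constants depend on $p$. The barrier relies on the absence of bias terms and on the presence of antipodal pairs in both classes. Its proof also uses an identity specific to one hidden layer, which suggests the following question.

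**Open Problem 7.1.** Does the three-quarters barrier persist for bias-free ReLU networks with two or more hidden layers, trained on XOR data?

It would also be interesting to find the fooling rate when $p$ grows with $d$, and when there are more than two classes.

## Appendix A: Training and Reduction to the Initial Network

We use the following normalization in all appendices. Let $s_i=\sqrt m\,u_i$ and $v_i=\sqrt d\,w_i^{(0)}\sim\mathcal N(0,I_d)$. Let $V$ have rows $v_i$, and let $a_i\in\mathbb R^p$ be the projection of $v_i$ on $P$. For a perturbation $z$ put $\zeta=z/\sqrt d$ and $b=V\zeta$. Then $N(x+z)=f_U(\theta+\zeta)$, where
$$f_U(\cdot)=\frac1{\sqrt m}\sum_is_i\,\sigma(\langle v_i+U_i,\cdot\rangle).$$
The effect of the perturbation on the initial network is
$$H_\zeta(\theta)=f_0(\theta+\zeta)-f_0(\theta)=\frac1{\sqrt m}\sum_is_i\big[\sigma(\langle a_i,\theta\rangle+b_i)-\sigma(\langle a_i,\theta\rangle)\big].$$
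Let $\Phi(\theta)$ have rows $m^{-1/2}s_i\mathbf 1[\langle a_i,\theta\rangle>0]\,\theta$. Both $\Phi(\theta)$ and $\nabla_Uf_U(\theta)$ have norm at most $1$.

Finally, let $\delta_*=(A/\sqrt m)^{1/(p+1)}=o(1)$. Then
$$\Lambda_1^2=A^2\delta_*^{-p}=A\sqrt m\,\delta_*=m\delta_*^{p+2},\qquad\Lambda_2^2=A\sqrt d. \tag{1}$$
In particular, $A=o(\Lambda)$ and $\Lambda=o(\sqrt{\min\{m,d\}})$.

**Lemma A.1.** *W.h.p. the following hold.*

1. $\|V\|_{\rm op}\le2(\sqrt m+\sqrt d)$.
2. *For all $\theta\in\mathbb S$ and $t\ge0$, $\ \frac1m|\{i:|\langle a_i,\theta\rangle|\le t\}|\le t+m^{-1/3}$.*
3. $\sup_{\theta\in\mathbb S}|f_0(\theta)|\le A$.
4. *There is $U^*$, with norm at most a constant $C_0$, such that $y\langle U^*,\Phi(\theta)\rangle\ge1$ almost surely under $\mathcal D$.*

*Proof.* The first three items use standard tools (see Vershynin, 2018). A $k\times l$ standard Gaussian matrix has operator norm at most $\sqrt k+\sqrt l+t$ with probability at least $1-e^{-t^2/2}$, which gives item 1. Slabs in $\mathbb R^p$ form a VC class, so their empirical measures deviate uniformly by $O(m^{-1/2})$ in expectation. The slab in item 2 has Gaussian measure at most $t$, so Markov's inequality gives item 2. By the contraction principle, $\mathbb E\sup_\theta|f_0(\theta)|\le2\mathbb E\|m^{-1/2}\sum_is_ia_i\|\le2\sqrt p$, which gives item 3.

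For item 4, write $f^*(\theta)=\sum_ju_j^*\sigma(\langle w_j^*,\theta\rangle)$ with unit vectors $w^*_j$, and let $\kappa=1/(2\sum_j|u_j^*|)$. W.h.p. each set $I_j=\{i:\|a_i/\|a_i\|-w_j^*\|\le\kappa\}$ has size $\Omega(m)$. For $i\in I_j$ and all $\theta$,
$$\big|\mathbf 1[\langle a_i,\theta\rangle>0]\langle w_j^*,\theta\rangle-\sigma(\langle w_j^*,\theta\rangle)\big|\le\kappa,$$
because the two activations can disagree only if $|\langle w_j^*,\theta\rangle|\le\kappa$. Set $U_i^*=2s_i\sqrt m\sum_ju_j^*w_j^*\mathbf 1[i\in I_j]/|I_j|$. Then $\|U^*\|=O(1)$ and $|\langle U^*,\Phi(\theta)\rangle-2f^*(\theta)|\le1$. ∎

**Lemma A.2.** *On the event of Lemma A.1, let $B\ge1$, $\|U\|\le B$ and $\|\zeta\|\le1$, and put $\omega=((\|b\|^2+4B^2)/m)^{1/6}$. For every $\theta\in\mathbb S$,*
$$\big|f_U(\theta+\zeta)-f_0(\theta+\zeta)-\langle U,\Phi(\theta)\rangle\big|\le B(4\omega+\|\zeta\|),\qquad\|\nabla_Uf_U(\theta)-\Phi(\theta)\|\le2\omega .$$

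*Proof.* Let $I=\{i:|\langle a_i,\theta\rangle|\le|b_i|+2\|U_i\|\}$. If $i\in I$, then $|\langle a_i,\theta\rangle|\le2\omega^2$, or $|b_i|>\omega^2$, or $2\|U_i\|>\omega^2$. Hence
$$\frac{|I|}m\le2\omega^2+m^{-1/3}+\frac{\|b\|^2+4B^2}{m\omega^4}\le4\omega^2 .$$
For $i\notin I$, adding $U_i$, $\zeta$ or both does not change the activation of neuron $i$. This proves the second bound.

For the first bound, consider
$$\sigma(\langle v_i+U_i,\theta+\zeta\rangle)-\sigma(\langle v_i,\theta+\zeta\rangle)-\mathbf 1[\langle a_i,\theta\rangle>0]\langle U_i,\theta+\zeta\rangle .$$
It vanishes for $i\notin I$, and has absolute value at most $2\|U_i\|$ otherwise. By Cauchy–Schwarz these terms contribute at most $2B\sqrt{|I|/m}\le4B\omega$. Replacing $\langle U_i,\theta+\zeta\rangle$ by $\langle U_i,\theta\rangle$ costs at most $B\|\zeta\|$. ∎

*Proof of Proposition 3.1.* Fix an initialization satisfying Lemma A.1. Let $B=7C_0A$, $\bar U=3AU^*$ and $f_U^{\rm lin}=f_0+\langle U,\Phi\rangle$. Let $\hat{\mathcal L}(U)$ and $\mathcal L(U)$ be the average training losses of $f_U$ and $f_U^{\rm lin}$. In our normalization, the iteration is $U^{(t+1)}=U^{(t)}-\eta\nabla\hat{\mathcal L}(U^{(t)})$ with $U^{(0)}=0$.

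Apply Lemma A.2 with $\zeta=0$. Since $B\omega=O(A^{4/3}m^{-1/6})=o(1)$, uniformly over $\|U\|\le B$ and $\theta\in\mathbb S$ we have
$$|f_U(\theta)-f_U^{\rm lin}(\theta)|=o(1),\qquad B\,\|\nabla_Uf_U(\theta)-\Phi(\theta)\|=o(1). \tag{2}$$

*Distance from initialization.* If $\|U\|\le B$, then on every training example
$$y\big(f_U+\langle\nabla_Uf_U,\bar U-U\rangle\big)=yf^{\rm lin}_{\bar U}+o(1)\ge 2A-o(1)\ge A .$$
Convexity of $L$ gives $\langle\nabla\hat{\mathcal L}(U),U-\bar U\rangle\ge\hat{\mathcal L}(U)-e^{-A}$. Also $\|\nabla\hat{\mathcal L}\|^2\le\hat{\mathcal L}$, because $|L'|\le\min\{1,L\}$. Since $\eta\le1$ and $\eta e^{-A}=1/T$, whenever $\|U^{(t)}\|\le B$ we get
$$\|U^{(t+1)}-\bar U\|^2\le\|U^{(t)}-\bar U\|^2-\eta\hat{\mathcal L}(U^{(t)})+2/T .$$
By induction, $\|U^{(t)}\|\le2\|\bar U\|+2\le B$ for all $t\le T$, and $\eta\sum_{t<T}\hat{\mathcal L}(U^{(t)})=O(A^2)$. As $|f_U(\theta)|\le|f_0(\theta)|+\|U\|$, the first two claims hold with $M=7C_0+1$.

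*The last iterate.* Let $Q(U)=\frac1n\sum_j|L'(y_jf^{\rm lin}_U(\theta_j))|$. Then $Q\le\langle-\nabla\mathcal L,U^*\rangle\le C_0\|\nabla\mathcal L\|$. Both $\log L$ and $\log|L'|$ are $1$-Lipschitz. So for $\|U\|\le B$ and large $d$, (2) gives
$$\mathcal L\le2\hat{\mathcal L},\qquad\|\nabla\hat{\mathcal L}-\nabla\mathcal L\|\le o(1)\,Q\le\tfrac12\|\nabla\mathcal L\| .$$
The function $\mathcal L$ is $\frac14$-smooth, so each step changes it by at most $(-\frac\eta2+\frac{9\eta^2}{32})\|\nabla\mathcal L\|^2\le0$. Hence
$$\mathcal L(U^{(T)})\le\frac2T\sum_{t<T}\hat{\mathcal L}(U^{(t)})=O(A^2e^{-A}).$$
The fraction of training examples with $yf^{\rm lin}_{U^{(T)}}\le A/2$ is therefore $O(A^2e^{-A/2})=o(1)$.

*Generalization.* Let $\phi$ equal $1$ below $A/3$, equal $0$ above $A/2$, and be linear in between. By contraction, the class $\{\phi(yf_U^{\rm lin}(\theta)):\|U\|\le B\}$ has Rademacher complexity at most $6B/(A\sqrt n)=o(1)$. Thus w.h.p. $\Pr_{\mathcal D}[yf^{\rm lin}_{U^{(T)}}\le A/3]=o(1)$, and (2) gives the third claim. ∎

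We record one consequence. If $\|z\|\le K\Lambda$ for a constant $K$, then $\|\zeta\|=o(1)$, and Lemma A.1 gives $\|b\|=o(\sqrt m)$. Apply Lemma A.2 with $B=MA$, once at $\zeta$ and once at $0$, and subtract. W.h.p., uniformly over $\theta\in\mathbb S$ and $\|z\|\le K\Lambda$,
$$N(x+z)=N(x)+H_\zeta(\theta)+o(A). \tag{3}$$

## Appendix B: Proofs from Section 4

We begin with a concentration bound that is uniform over perturbations.

**Lemma B.1.** *Let $X_1,\dots,X_m$ be i.i.d. random continuous maps from $\{\zeta\in\mathbb R^d:\|\zeta\|\le r\}$ to $L^1(\tau)$, with $X_i(0)=0$. Suppose that each increment $\Delta=X_1(\zeta)-X_1(\zeta')$ satisfies, for all $\theta$ and all integers $k\ge2$,*
$$\mathbb E\Delta(\theta)=0,\qquad\mathbb E\Delta(\theta)^2\le\|\zeta-\zeta'\|^2,\qquad\mathbb E\|\Delta\|_1^k\le\tfrac{k!}2\alpha^2\beta^{k-2}\|\zeta-\zeta'\|^k .$$
*Then for an absolute constant $C$, with probability at least $1-e^{-d}$,*
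$$\sup_{\|\zeta\|\le r}\Big\|\frac1{\sqrt m}\sum_iX_i(\zeta)\Big\|_1\le Cr\Big(1+\alpha\sqrt d+\frac{\beta d}{\sqrt m}\Big).$$

*Proof.* Fix $\zeta,\zeta'$, let $\Delta_i$ be the increments, and let $Y=\|\sum_i\Delta_i\|_1$. The first two conditions give $\mathbb EY\le\sqrt m\|\zeta-\zeta'\|$. As in Yurinskii (1976), the triangle inequality bounds the $i$-th Doob martingale difference of $Y$ in absolute value by $\|\Delta_i\|_1+\mathbb E\|\Delta_i\|_1$. Its conditional $k$-th absolute moment is thus at most $2^k\mathbb E\|\Delta\|_1^k$. By Bernstein's inequality for martingales, with probability at least $1-e^{-t}$,
$$Y\le\big(\sqrt m+2\alpha\sqrt{2mt}+2\beta t\big)\|\zeta-\zeta'\| . \tag{4}$$

For $j\ge0$ take a $2^{-j}r$-net of the ball of size at most $(3\cdot2^j)^d$, the first net being $\{0\}$. For each $j\ge1$, apply (4) with $t=6jd$ to all pairs from the nets of levels $j$ and $j-1$. There are at most $e^{4jd}$ such pairs, so the total failure probability is at most $\sum_{j\ge1}e^{-2jd}\le e^{-d}$. Each $\zeta$ is the limit of a chain of net points whose $j$-th link has length at most $3\cdot2^{-j}r$. Summing (4) along the chain proves the claim. ∎

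Checking the cases $|b|\le|t|$, $b>|t|$ and $b<-|t|$ shows that
$$\sigma(t+b)+\sigma(-t+b)-|t|=b+(|b|-|t|)_+ .$$
Consequently,
$$H_\zeta(\theta)+H_\zeta(-\theta)=\mu_\zeta+E_\zeta(\theta), \tag{5}$$
where
$$\mu_\zeta=\frac1{\sqrt m}\sum_is_ib_i,\qquad E_\zeta(\theta)=\frac1{\sqrt m}\sum_is_i\big(|b_i|-|\langle a_i,\theta\rangle|\big)_+ .$$

**Lemma B.2.** *There is a constant $C$ such that for every deterministic $R=R(d)>0$, w.h.p.*
$$\sup_{\|z\|\le R}\|H_\zeta\|_1\le CR,\qquad\sup_{\|z\|\le R}\|E_\zeta\|_1\le CA\Big(\frac R\Lambda+\frac{R^2}{\Lambda^2}\Big).$$

*Proof.* Let $r=R/\sqrt d$. If $m\le d$, then $|H_\zeta|\le\|b\|\le4R$ by Lemma A.1. If $m>d$, apply Lemma B.1 to the summands of $H_\zeta$. Their increments are centered because of $s_i$, and are bounded by $|\langle v_i,\zeta-\zeta'\rangle|$. So we may take $\alpha=\beta=1$, which proves the first bound.

For the second bound, let $\delta=\min\{\delta_*,\sqrt{d/m}\}$, which is at most $1$ for large $d$, and let $J=\{i:\|a_i\|\le\delta\}$.

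*Neurons in $J$.* The size of $J$ is binomial, with mean at most $m\delta^p\le\min\{m\delta_*^p,d\}$. This minimum tends to infinity, so w.h.p. $|J|\le2\min\{m\delta_*^p,d\}$. The components of the $v_i$ in $P^\perp$ are independent of $J$. Hence w.h.p. the submatrix of $V$ with rows in $J$ has operator norm at most $\delta\sqrt{|J|}+2(\sqrt{|J|}+\sqrt d)=O(\sqrt d)$. At every $\theta$, these neurons contribute at most
$$\frac1{\sqrt m}\sum_{i\in J}|b_i|\le\sqrt{|J|/m}\cdot O(r\sqrt d)=O(R\,\delta_*^{p/2})=O(AR/\Lambda_1).$$

*Neurons outside $J$.* Let $X_i(\zeta)(\theta)=s_i\mathbf 1[\|a_i\|>\delta]\,(|b_i|-|\langle a_i,\theta\rangle|)_+$. The first two conditions of Lemma B.1 hold as before. To check the third, we drop the index $i$. Since $p\ge3$, a coordinate of $\theta\sim\tau$ has bounded density, so $\tau(|\langle a,\theta\rangle|<t)\le Ct/\|a\|$. With $b=\langle v,\zeta\rangle$ and $b'=\langle v,\zeta'\rangle$, on the event $\|a\|>\delta$ we get
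$$\|\Delta\|_1=\Big|\int_{|b'|}^{|b|}\tau(|\langle a,\theta\rangle|<t)\,dt\Big|\le\frac{C|b^2-b'^2|}{2\|a\|}\le\frac{Cr\|\zeta-\zeta'\|\,W}{\|a\|}.$$
Here $W=|\langle v,e\rangle\langle v,e'\rangle|$, where $e,e'$ are unit vectors parallel to $\zeta-\zeta'$ and $\zeta+\zeta'$.

Gaussian moment bounds give $\mathbb EW^k\le C^kk!$, and also $\mathbb E[W^k\mid a]\le C^kk!$ when $\|a\|\le1$. Moreover, $\mathbb E\|a\|^{-2}=1/(p-2)\le1$. Splitting at $\|a\|=1$ yields
$$\mathbb E\big[W^k\|a\|^{-k}\mathbf 1[\|a\|>\delta]\big]\le C^kk!\big(1+\delta^{2-k}\,\mathbb E\|a\|^{-2}\big)\le2C^kk!\,\delta^{2-k}.$$
Thus Lemma B.1 applies with $\alpha=O(r)$ and $\beta=O(r/\delta)$. In $L^1(\tau)$, these neurons contribute
$$O\Big(\frac R{\sqrt d}+\frac{R^2}{\sqrt d}+\frac{R^2}{\delta\sqrt m}\Big).$$
By (1), both $1/\sqrt d$ and $1/(\delta\sqrt m)$ are at most $A/\Lambda^2$. Since $\Lambda\ge1$, the claim follows. ∎

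*Proof of Theorem 4.1.* Since $\theta$ has a density, there is $\epsilon'>0$ such that $\tau(S)\le\epsilon'$ implies $\Pr_{\mathcal D}[\theta\in S]\le\epsilon/2$. By Lemma B.2 and Markov's inequality, we can choose $K\ge1$ so that w.h.p.
$$\sup_{\|z\|\le A/K}\tau\big(|H_\zeta|>A/8\big)\le\epsilon',\qquad\sup_{\|z\|\le\Lambda/K}\tau\big(|E_\zeta|>A/4\big)\le\epsilon' .$$
The first bound, together with (3) and Proposition 3.1, gives $F(A/K)\le\epsilon/2+o(1)$.

Now let $\|z\|\le\Lambda/K$, and choose $s\in\{\pm1\}$ with $s\mu_\zeta\ge0$. Let $q(\theta)=\min\{q_s(\theta),q_s(-\theta)\}$ and
$$\mathcal G=\{\theta:\ |E_\zeta(\theta)|\le A/4,\ \ sN(x)>A/4,\ \ sN(-x)>A/4\}.$$
The function $q$ is even and $q\le q_s$. Therefore
$$\int_{\mathcal G}q\,d\tau\ge2\chi_s-\epsilon/2-2\Pr_{\mathcal D}[yN(x)\le A/4]\ge2\chi-\epsilon .$$
For $\theta\in\mathcal G$, equations (3) and (5) give
$$s\big(N(x+z)+N(-x+z)\big)\ge A/2-A/4-o(A)>0 .$$
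Hence $S=\{\theta:sN(x+z)>0\}$ satisfies $S\cup(-S)\supseteq\mathcal G$, and
$$\Pr_{\mathcal D}[yN(x+z)>0]\ge\int_Sq\,d\tau\ge\frac12\int_{\mathcal G}q\,d\tau\ge\chi-\epsilon .$$
All of these estimates are uniform in $z$. ∎

## Appendix C: Proofs from Section 5

The first lemma describes what a continuum of neurons with a common small bias can compute. Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$.

**Lemma C.1.** *Let $h_1$ be a constant plus an odd polynomial, and let $h_2$ be an even polynomial. There are $\lambda>0$ and smooth functions $\Psi_1,\Psi_2$, supported in $\{1<\|a\|<2\}$ and $\{\|a\|<1\}$ respectively, with $|\Psi_j|\le\frac12\min_{\|a\|\le2}\varphi(a)$, such that*
$$S_j(\theta,b):=\int\Psi_j(a)\,\sigma(\langle a,\theta\rangle+b)\,da$$
*satisfy $\partial_bS_1(\theta,0)=\lambda h_1(\theta)$ and $\partial_b^2S_2(\theta,0)=\lambda h_2(\theta)$. The second and third derivatives of $S_j$ in $b$ are bounded on $\mathbb S\times\mathbb R$.*

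*Proof.* For any smooth compactly supported $\Psi$, the corresponding $S$ satisfies
$$\partial_bS=\int_{\langle a,\theta\rangle>-b}\Psi,\qquad\partial_b^2S=\int_{\langle a,\theta\rangle=-b}\Psi .$$
This gives the bounds on the derivatives.

Let $\Psi(a)=\psi(\|a\|)Y(a/\|a\|)$, where $\psi\ge0$ is a nonzero smooth bump supported in $(1,2)$ or in $(\frac12,1)$, and $Y$ is a spherical harmonic of degree $k$. Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S$, with $P_k(1)=1$. The Funk–Hecke formula states that the average of $Y$ over $\{\theta'\in\mathbb S:\langle\theta',\theta\rangle=t\}$ is $P_k(t)Y(\theta)$. So, up to positive factors, $\partial_bS(\theta,0)$ and $\partial_b^2S(\theta,0)$ equal
$$Y(\theta)\int_0^1P_k(t)(1-t^2)^{\frac{p-3}2}dt\qquad\text{and}\qquad Y(\theta)P_k(0).$$

The polynomial $P_k$ has the parity of $k$ and solves
$$\big((1-t^2)^{\frac{p-1}2}P_k'\big)'=-k(k+p-2)(1-t^2)^{\frac{p-3}2}P_k .$$
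Thus $P_k(0)$ and $P_k'(0)$ cannot both vanish, and for $k\ge1$ the integral above equals $P_k'(0)/(k(k+p-2))$. It follows that the first multiplier is nonzero for $k=0$ and for odd $k$, and the second is nonzero for even $k$. Expand $h_1,h_2$ into finitely many harmonics, divide by the multipliers, and scale by a sufficiently small $\lambda$. ∎

The second lemma plants a vector of biases, with no restriction on the width.

**Lemma C.2.** *Let $G$ be an $m\times l$ standard Gaussian matrix, let $\bar c\in\mathbb R^m$ be a fixed unit vector, and let $e=G^\top\bar c/\|G^\top\bar c\|$. On an extended probability space there is $\xi\sim\mathcal N(0,I_m)$ such that*
$$Ge=\xi+\big(\|G^\top\bar c\|-\langle\xi,\bar c\rangle\big)\bar c .$$

*Proof.* Let $\Pi=I_m-\bar c\bar c^\top$, so that $Ge=\Pi Ge+\|G^\top\bar c\|\bar c$. The matrix $\Pi G$ is independent of $G^\top\bar c$, and hence $\Pi Ge\sim\mathcal N(0,\Pi)$. Take $\xi=\Pi Ge+\xi_0\bar c$ with an independent $\xi_0\sim\mathcal N(0,1)$. ∎

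**Lemma C.3.** *For every $h\in L^2(\tau)$ and $\epsilon>0$ there is a constant $K$ such that w.h.p. some $z\in P^\perp$ satisfies $\|z\|\le K\Lambda$ and $\|H_\zeta-Ah\|_2\le\epsilon A$. If $h$ is a constant plus an odd function, we can have $\|z\|\le KA$.*

*Proof.* By density of polynomials, we may assume that $h=h_1+h_2$ as in Lemma C.1, with $h_2=0$ for the second claim. Constants in this proof may depend on $h$. Set $\beta_1=A/(\lambda\sqrt m)$. The construction has three more deterministic parameters, $\delta\in(0,1]$ and $\beta_2,r\ge0$, which we choose at the end.

*Construction.* Write $v_i=(a_i,\gamma_i,g_i)\in\mathbb R^p\times\mathbb R\times\mathbb R^l$, where $l=d-p-1$, and let $G$ have rows $g_i$. Using independent coins, place neuron $i$ in a set $J_1$ or a set $J_2$ with respective probabilities
$$\frac{2(s_i\Psi_1(a_i))_+}{\varphi(a_i)}\qquad\text{and}\qquad\frac{2(s_i\Psi_2(a_i/\delta))_+}{\varphi(a_i)}.$$
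Both numbers are at most $1$, and at most one is nonzero. Averaging over $s_i$ shows that for every continuous function $\phi$,
$$\mathbb E\big[s_i\mathbf 1_{i\in J_1}\phi(a_i)\big]=\int\Psi_1(a)\phi(a)\,da,\qquad\mathbb E\big[s_i\mathbf 1_{i\in J_2}\phi(a_i)\big]=\delta^p\!\int\Psi_2(a)\phi(\delta a)\,da. \tag{6}$$
Similarly, $\Pr[i\in J_2]=O(\delta^p)$.

The biases to be planted are $c_i=\beta_1\mathbf 1_{i\in J_1}+\beta_2\operatorname{sign}(\gamma_i)\mathbf 1_{i\in J_2}$. Let $\bar c=c/\|c\|$, or any fixed unit vector if $c=0$. With $e$ as in Lemma C.2, set
$$\rho=\sqrt{\mathbb E\|c\|^2/l},\qquad\zeta=(0,\ r,\ \rho e)\in P^\perp .$$
Then
$$\|z\|^2=dr^2+d\rho^2,\qquad d\rho^2=O(A^2+m\delta^p\beta_2^2). \tag{7}$$
Each of our choices below will have $\beta_1,\beta_2,r,\rho=o(1)$.

*Reduction to an expectation.* Apply Lemma C.2 conditionally on all the variables $s_i,a_i,\gamma_i$ and the coins. The resulting $\xi$ is independent of these variables. Put $\nu_i=r\gamma_i+\rho\xi_i$ and $\tilde b=\nu+c$. Since $b=r\gamma+\rho Ge$,
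$$\|b-\tilde b\|\le\rho\big|\|G^\top\bar c\|-\sqrt l\big|+\rho|\langle\xi,\bar c\rangle|+\Big|\|c\|-\sqrt{\mathbb E\|c\|^2}\Big| .$$
Every random variable $Y\ge0$ with $\mathbb EY>0$ satisfies $\mathbb E|\sqrt Y-\sqrt{\mathbb EY}|\le\sqrt{\operatorname{Var}(Y)/\mathbb EY}$. Applying this to the first and last terms gives $\mathbb E\|b-\tilde b\|\le3\rho+\max\{\beta_1,\beta_2\}=o(1)$.

Define $\tilde H$ like $H_\zeta$, with $\tilde b$ in place of $b$. Then $|H_\zeta-\tilde H|\le\|b-\tilde b\|$ pointwise. The summands of $\tilde H(\theta)$ are i.i.d., so $\operatorname{Var}\tilde H(\theta)\le\mathbb E\tilde b_1^2=o(1)$. Hence w.h.p. $\|H_\zeta-\mathbb E\tilde H\|_2\le1$. As $A\to\infty$, it suffices to make $|\mathbb E\tilde H-Ah|\le\epsilon A/2$ on $\mathbb S$.

*The expectation.* The variable $s_i[\sigma(\langle a_i,\theta\rangle+\nu_i)-\sigma(\langle a_i,\theta\rangle)]$ has mean zero, because $s_i$ is independent of $(a_i,\nu_i)$. After subtracting it, only neurons in $J_1\cup J_2$ contribute. Condition on $(\gamma_i,\xi_i)$ and use (6). Suppressing $\theta$ and the index $i$, we get
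$$\mathbb E\tilde H=\sqrt m\,\mathbb E\big[S_1(\nu+\beta_1)-S_1(\nu)\big]+\sqrt m\,\delta^{p+1}\,\mathbb E\Big[S_2\Big(\frac{\nu+\beta_2\operatorname{sign}\gamma}\delta\Big)-S_2\Big(\frac\nu\delta\Big)\Big].$$
The first term is $\sqrt m\beta_1(\lambda h_1+O(r+\rho+\beta_1))=Ah_1+o(A)$. For the second, Taylor's theorem gives
$$S_2(t+u)-S_2(t)=uS_2'(0)+(tu+u^2/2)\lambda h_2+O\big(|u|(t^2+u^2)\big).$$
Since $\mathbb E\operatorname{sign}\gamma=0$ and $\mathbb E[\nu\operatorname{sign}\gamma]=r\sqrt{2/\pi}$, the second term equals
$$\sqrt m\,\delta^{p-1}\beta_2\Big[\Big(r\sqrt{2/\pi}+\frac{\beta_2}2\Big)\lambda h_2+O\Big(\frac{r^2+\rho^2+\beta_2^2}\delta\Big)\Big]. \tag{8}$$
The implied constant does not depend on $\theta$ or on the parameters.

*Case 1: $h_2=0$.* Take $\delta=1$ and $\beta_2=r=0$. Then (8) vanishes, and (7) gives $\|z\|=O(A)$ and $\rho=o(1)$.

*Case 2: $h_2\ne0$ and $\Lambda_1\le\Lambda_2$.* By (1), $m\delta_*^2\le d$. For a small constant $\kappa>0$ take
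$$r=0,\qquad\delta=\big(2/(\lambda\kappa^2)\big)^{1/(p+1)}\delta_*=o(1),\qquad\beta_2=\kappa\delta .$$
By (1) and (7), $\|z\|^2=d\rho^2=O_\kappa(m\delta_*^{p+2})=O_\kappa(\Lambda_1^2)$. In particular $\rho^2=O_\kappa(\delta_*^p)=o(\delta^2)$, as $p\ge3$. Our choice gives $\sqrt m\,\delta^{p+1}\kappa^2\lambda/2=A$, so (8) equals $A(h_2+O(\kappa)+o(1))$. Choose $\kappa$ small in terms of $\epsilon$.

*Case 3: $h_2\ne0$ and $\Lambda_2<\Lambda_1$.* Now $m>d/\delta_*^2\ge d$. Take $\delta=1$ and $r=A^{1/2}d^{-1/4}=o(1)$, and let $\beta_2>0$ solve
$$\sqrt m\,\beta_2\big(r\sqrt{2/\pi}+\beta_2/2\big)\lambda=A .$$
Then $\sqrt m\beta_2=O(A/r)=O(r\sqrt d)$, so $\beta_2=O(r)$. By (7), $\rho=O(r)$ and $\|z\|=O(r\sqrt d)=O(\Lambda_2)$. Finally, (8) equals $Ah_2+O(Ar)=Ah_2+o(A)$. ∎

*Proof of Theorem 5.1.* Let $h$ be a bounded function with $|h|\ge M+2$, and apply Lemma C.3 with a sufficiently small error. By Chebyshev's inequality and the existence of a density, $|H_\zeta-Ah|\le A$ outside a set of $\mathcal D$-probability $\epsilon$. Outside this set, (3) and the bound $|N(x)|\le MA$ show that $N(x+z)$ has the sign of $h(\theta)$. Hence
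$$\Pr_{\mathcal D}[yN(x+z)<0]\ge\Pr_{\mathcal D}[yh(\theta)<0]-\epsilon .$$
For the second claim of the theorem, take $h=-(M+2)$ where $f^*>0$, and $h=M+2$ elsewhere.

For the first claim, assume $\chi=\chi_+$, the other case being symmetric. Define an odd function $g$ as follows. If $q_+(\theta)=q_+(-\theta)=0$, let $g(\theta)=0$. Otherwise let $g(\theta)=\operatorname{sign}(q_+(\theta)-q_+(-\theta))$, breaking ties by the sign of $\theta_1$. Take $h=(M+2)(1-2g)$. This is a constant plus an odd function, it satisfies $|h|\ge M+2$, and it is negative exactly where $g=1$.

Where $g=1$ we have $q_+>0$. Also $q_+q_-=0$ almost everywhere, since $f^*$ determines the label. So $yh<0$ on almost all negative examples. The positive examples with $yh>0$ have mass
$$\int_{\{g=-1\}}q_+\,d\tau=\int_{\{g=-1\}}\min\{q_+(\theta),q_+(-\theta)\}\,d\tau=\chi_+ .$$
Thus $\Pr_{\mathcal D}[yh<0]=1-\chi$, and Lemma C.3 gives $\|z\|\le KA$. ∎

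## Appendix D: Proofs from Section 6

*Proof of Proposition 6.1.* The distribution of $\theta$ is symmetric. So with probability at least $1-m2^{-n}$, every neuron is initially active on some training example. Any two examples in the support satisfy $\langle y\theta,y'\theta'\rangle\ge0.81-0.19=0.62$. After one step, for every positive example $\theta$,
$$s_i\langle U_i,\theta\rangle=\frac\eta{n\sqrt m}\sum_j|L'(y_jf_0(\theta_j))|\,\sigma'(\langle a_i,\theta_j\rangle)\,\langle y_j\theta_j,\theta\rangle\ge\eta\kappa_i,$$
where $\kappa_i>0$ does not depend on $\theta$ or $\eta$. For large $\eta$ it follows that $u_i\langle w_i,x\rangle>0$ for all $i$ and all positive examples $x$. Since $\sigma$ is nondecreasing, $N(x+z)\ge N(-x+z)$ for every $z$. Fooling both $x$ and $-x$ would require $N(x+z)<0<N(-x+z)$, so at most one member of each pair is fooled. ∎

*Proof of Theorem 6.1.* Let $\bar a_i$ be the direction of $a_i+U_i$, chosen arbitrarily if this vector is zero. Let $\Gamma$ be the Gram matrix of the $\bar a_i$. We first bound its norm.

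The chi-square tail bound $\Pr[\|a_i\|<\sqrt p/2]\le e^{-p/16}$ shows that w.h.p. at most $m/p$ indices have $\|a_i\|<\sqrt p/2$. At most $16m/p$ indices have $\|U_i\|>\sqrt p/4$. All other indices satisfy $\|a_i+U_i\|\ge\sqrt p/4$. W.h.p. the matrix with rows $a_i$ has operator norm at most $4\sqrt m$, so the matrix with rows $a_i+U_i$ has operator norm at most $5\sqrt m$. Therefore
$$\|\Gamma\|_{\rm op}=\Big\|\sum_i\bar a_i\bar a_i^\top\Big\|_{\rm op}\le\frac{17m}p+\frac{16\cdot25\,m}p=\frac{417m}p .$$

Fix any $z$ and let $b_i'=\langle w_i,z\rangle$. W.h.p. $\|V\|_{\rm op}\le4\sqrt d$, and then $\|b'\|\le5\|z\|$. Write $x=\sqrt{d/p}\,\xi$ with $\xi\sim\mathcal N(0,I_p)$. Then
$$D(x):=N(x+z)-N(x)=\frac1{\sqrt m}\sum_i\phi_i(\langle\bar a_i,\xi\rangle)$$
for functions $\phi_i$ with $|\phi_i|\le|b_i'|$. Let $c_{ik}$ be the coefficients of $\phi_i$ in the orthonormal Hermite basis, so that $\sum_kc_{ik}^2\le b_i'^2$.

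By Schur's inequality, entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm. Hence every entrywise power of $\Gamma$ of order $k\ge1$ has norm at most $\|\Gamma\|_{\rm op}$, and
$$\operatorname{Var}D=\frac1m\sum_{k\ge1}\sum_{i,j}c_{ik}c_{jk}(\Gamma_{ij})^k\le\frac{\|\Gamma\|_{\rm op}}m\|b'\|^2\le\frac{C\|z\|^2}p .$$
Choose $s\in\{\pm1\}$ with $s\,\mathbb ED\ge0$. An input with label $s$ and margin above $t$ can be fooled only if $|D-\mathbb ED|>t$. Chebyshev's inequality completes the proof. ∎
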